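\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}
\title[Sharp rates for the distributed Dykstra's algorithm]{Sharp convergence rates for the subdifferentiable distributed Dykstra's algorithm with and without bounded dual iterates}
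\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pang's distributed Dykstra's algorithm minimizes a quadratic plus a sum of convex functions, some of which are accessible only through subgradients, on a time-varying graph. Its dual objective value is known to converge at the rate $O(1/n^{1/3})$ if a dual optimizer exists and the dual iterates are bounded. We improve this rate to $O(1/n)$. We then remove the boundedness hypothesis: if no step couples two proximable nodes, the existence of a dual optimizer implies that the dual iterates have norm $O(\log n)$ and that the rate is $o(\log^{2}n/n)$. A family of problems on three nodes shows that none of these three bounds can be improved. We also treat constraints given by level sets, and give conditions for two faster rates that were observed numerically.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

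Fix two finite index sets $V$ and $\bar{E}$. To every $i\in V$ attach a Euclidean space $X_{i}$ and a proper closed convex function $f_{i}:X_{i}\to\R\cup\{\infty\}$. To every $\alpha\in\bar{E}$ attach a linear subspace $H_{\alpha}$ of $\bX:=\prod_{i\in V}X_{i}$, and put $D:=\bigcap_{\alpha\in\bar{E}}H_{\alpha}$. Given $\bar{\bx}\in\bX$, we study the problem
\begin{equation}
\min_{\bx\in D}\ P(\bx):=\tfrac{1}{2}\|\bx-\bar{\bx}\|^{2}+\sum_{i\in V}f_{i}(x_{i}).\label{eq:primal}
\end{equation}
The functions are of two kinds. We keep the name $V_{4}$ from \cite{Pan18c}.
\begin{itemize}
\item For $i$ in a subset $V_{4}\subset V$, the function $f_{i}$ is finite everywhere, and only its values and subgradients are available.
\item For $i\in V\setminus V_{4}$, the function $f_{i}$ is proximable. Indicator functions are allowed.
\end{itemize}
Up to a sign and a constant, the Fenchel dual of \eqref{eq:primal} is
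\begin{equation}
\min_{\bu=(\bz,\bv)\in\bU}\ \Phi(\bu):=\sum_{i\in V}f_{i}^{*}(z_{i})+\tfrac{1}{2}\|\bar{\bx}-\bz-\bv\|^{2},\qquad\bU:=\bX\times D^{\perp}.\label{eq:dual}
\end{equation}
We write $P^{*}$ and $\Phi^{*}$ for the optimal values, and $U^{*}$ for the set of dual optimizers.

\begin{example}\label{exa:graph}
\cite{Pan18a,Pan18b} (Optimization on a graph) Take a connected undirected graph $(V,\bar{E})$, spaces $X_{i}=\R^{m}$, and subspaces $H_{(i,j)}=\{\bx:x_{i}=x_{j}\}$. Then $D$ is the diagonal, and \eqref{eq:primal} asks for the minimizer of $\sum_{i}[\frac{1}{2}\|x-\bar{x}_{i}\|^{2}+f_{i}(x)]$ over $x\in\R^{m}$.
\end{example}

\subsection{Distributed Dykstra's algorithm}

Dykstra's algorithm \cite{Dyk83,BD85} projects a point onto an intersection of convex sets, and it is block coordinate minimization on the dual \cite{Han88,GM89}. Pang \cite{Pan18a} applied this to \eqref{eq:dual} and obtained a deterministic, decentralized and asynchronous method for time-varying graphs. In \cite{Pan18b} he added the nodes in $V_{4}$. Each of them keeps one affine minorant of its function and improves it by a bundle step with two cuts.

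\subsubsection{Convergence rates}

Let $h_{n}$ be the error in the dual objective value, computed with these minorants, at the start of the $n$-th cycle. For a single node, $h_{n}=O(1/n)$ \cite[Theorem 2.6]{Pan18b}. For several nodes, \cite{Pan18c} gives linear and $O(1/n)$ rates under hypotheses that include smoothness of the functions in $V_{4}$. For nonsmooth functions, its main theorem \cite[Theorem 5.2]{Pan18c} gives $h_{n}=O(1/n^{1/3})$. That theorem assumes that $U^{*}\neq\emptyset$, that the dual iterates are bounded, and that the nodes in $V_{4}$ are synchronized at the start and end of each cycle. The same rate is extended to constraints given by level sets in \cite[Theorem 4.2]{Pan18d}. We know of no better general bound. The faster rates in \cite{Pan18e,WP23} concern exact projections and need additional regularity.

Whether the exponent $1/3$ is optimal is left open in \cite[Section 7]{Pan18c}. We consider the following broader question:
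\begin{equation}
\begin{array}{l}
\text{What is the exact worst case rate of }h_{n}\text{, and does it change}\\
\text{when the dual iterates are not assumed to be bounded?}
\end{array}\label{eq:question}
\end{equation}

\subsection{Block coordinate and conditional gradient methods}

Subgradient and cutting plane steps are known to be dual to conditional gradient (Frank--Wolfe) steps \cite{Bac15,Lia24}. From this point of view, Pang's algorithm takes conditional gradient steps in some blocks and minimizes exactly in the others. Each kind of step has its own $O(1/n)$ theory. For conditional gradient steps in a deterministic order, see \cite{BPS15,BHPW24}, where all blocks have compact domains. For block coordinate descent, see \cite{BT13,HWRL17}, where the constant involves the radius of a level set. Section \ref{sec:bounded} combines the ideas of these two analyses. Neither addresses the second half of \eqref{eq:question}, since both the domains and the level sets in \eqref{eq:dual} may be unbounded.

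\subsection{Contributions of this paper}\label{subsec:contrib}

In Section \ref{sec:bounded}, we prove that $h_{n}=O(1/n)$, with an explicit constant, if the dual iterates stay at a bounded distance from $U^{*}$. No synchronization is needed. This improves the rates in \cite[Theorem 5.2]{Pan18c} and \cite[Theorem 4.2]{Pan18d} from $O(1/n^{1/3})$ to $O(1/n)$.

In Section \ref{sec:unbounded}, we prove our main result, which needs neither bounded iterates nor a constraint qualification. If $U^{*}\neq\emptyset$ and no step couples two proximable nodes (Assumption \ref{assu:blocks}), then the dual iterates $\bu^{n}$ satisfy
\[
\|\bu^{n}\|=O(\log n)\qquad\text{and}\qquad h_{n}=o\Big(\frac{\log^{2}n}{n}\Big).
\]

In Section \ref{sec:lower}, we show that all three bounds are optimal. In particular, for every positive sequence $\epsilon_{n}\to0$, there is a problem on three nodes with $U^{*}\neq\emptyset$ and $h_{n}\geq\epsilon_{n}\log^{2}n/n$ for infinitely many $n$. So the rate in \eqref{eq:question} does change.

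In Section \ref{sec:primal}, we derive primal rates. They account for two observations that \cite[Section 6]{Pan18c} reports as unexplained, one of them in an averaged sense.

\subsection{Notation}

Bold letters denote elements of $\bX$ or $\bU$, and $x_{i}$ is the $i$-th component of $\bx$. For a closed convex set $K$, the symbols $\delta_{K}$, $\sigma_{K}$, $\Pi_{K}$ and $d(\cdot,K)$ stand for its indicator function, support function, projection and distance function. The minimizer of $f+\frac{1}{2}\|\cdot-y\|^{2}$ is $\prox_{f}(y)$.

\section{Algorithm statement and preliminaries}

This section restates the algorithm of \cite{Pan18b,Pan18c} and its basic properties in the form that we need. A \emph{state} consists of a point $\bu=(\bz,\bv)\in\bU$ and real numbers $c_{i}\geq f_{i}^{*}(z_{i})$, with equality for $i\in V\setminus V_{4}$. A state determines
\begin{equation}
\bx:=\bar{\bx}-\bz-\bv,\qquad\ell_{i}(y):=\langle z_{i},y\rangle-c_{i},\qquad h:=\sum_{i\in V}c_{i}+\tfrac{1}{2}\|\bx\|^{2}-\Phi^{*}.\label{eq:state}
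\end{equation}
Thus $\ell_{i}\leq f_{i}$ and $h\geq\Phi(\bu)-\Phi^{*}\geq0$. For $S\subset V\cup\bar{E}$, let
\[
Z_{S}:=\{\bz\in\bX:z_{i}=0\text{ unless }i\in S\setminus V_{4}\},\qquad N_{S}:=\sum_{\alpha\in S\cap\bar{E}}H_{\alpha}^{\perp}.
\]

\begin{alg}\label{alg:main}
(Distributed Dykstra's algorithm) Fix an integer $\bar{w}\geq1$ and a starting state. For each cycle $n=1,2,\dots$ and each $w=1,\dots,\bar{w}$, do the following.
\begin{itemize}
\item[01] Select a nonempty set $S=S_{n,w}\subset V\cup\bar{E}$.
\item[02] (\emph{Cutting step}) If $S\subset V_{4}$, then for each $i\in S$ take $s_{i}\in\partial f_{i}(x_{i})$ and set
\[
\Delta_{i}:=f_{i}(x_{i})-\ell_{i}(x_{i}),\qquad\gamma_{i}:=\min\{1,\Delta_{i}/\|s_{i}-z_{i}\|^{2}\},
\]
with $\gamma_{i}:=1$ if $s_{i}=z_{i}$. Update $(z_{i},c_{i})$ so that $\ell_{i}$ becomes $(1-\gamma_{i})\ell_{i}+\gamma_{i}\tilde{\ell}_{i}$, where $\tilde{\ell}_{i}(y):=f_{i}(x_{i})+\langle s_{i},y-x_{i}\rangle$.
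\item[03] (\emph{Exact step}) If $S\not\subset V_{4}$, replace $\bu$ by a minimizer of $\Phi$ over $\bu+(Z_{S}\times N_{S})$, and set $c_{i}:=f_{i}^{*}(z_{i})$ for $i\in V\setminus V_{4}$.
\end{itemize}
\end{alg}

We write $\bx^{n,w}$ for the value of $\bx$ after $w$ steps of cycle $n$. The values at the start of cycle $n$ are $\bu^{n}=(\bz^{n},\bv^{n})$, $\bx^{n}=\bx^{n,0}$, $c_{i}^{n}$, $\ell_{i}^{n}$ and $h_{n}$.

\begin{rem}
(Relation to \cite[Algorithms 2.3 and 2.4]{Pan18c}) Our $\bv$ is the sum $\bv_{H}$ of the edge multipliers there. Redistributing this sum among the edges between cycles does not affect the state.

The subalgorithm there minimizes $\frac{1}{2}\|y-x_{i}-z_{i}\|^{2}+\max\{\ell_{i},\tilde{\ell}_{i}\}(y)$. It keeps the affine function that gives the same minimizer and, as specified in \cite[Algorithm 2.1]{Pan18b}, the same minimum value. If the maximum is replaced by $(1-\gamma)\ell_{i}+\gamma\tilde{\ell}_{i}$, the minimum value is a constant plus $\gamma\Delta_{i}-\frac{1}{2}\gamma^{2}\|s_{i}-z_{i}\|^{2}$. This is maximized on $[0,1]$ at $\gamma_{i}$, so the minimax theorem gives line 02.

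An exact step cannot move $z_{i}$ for $i\in V_{4}$, because the conjugate of an affine function is finite at only one point. Finally, \cite{Pan18c} allows more general starting data, but under its hypotheses two cycles produce a state in our sense. From then on, $h_{n}$ is the quantity called $h^{n}$ there.
\end{rem}

The following assumption is in force throughout the paper.

\begin{assumption}\label{assu:main}
(Standing assumptions)
\begin{enumerate}
\item $U^{*}\neq\emptyset$, and the minimizers in line 03 exist.
\item In every cycle, each $i\in V_{4}$ takes part in a cutting step and each $i\in V\setminus V_{4}$ takes part in an exact step.
\item For every $n$, the set $\bar{E}_{n}:=\bar{E}\cap\bigcup_{w}S_{n,w}$ satisfies $\bigcap_{\alpha\in\bar{E}_{n}}H_{\alpha}=D$.
\end{enumerate}
\end{assumption}

Unlike \cite[Assumption 2.7]{Pan18c}, this puts no condition on the order of the steps. There is a constant $\kappa$ such that
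\begin{equation}
d(\bx,D)\leq\kappa\max_{\alpha\in\bar{E}_{n}}d(\bx,H_{\alpha})\quad\text{for all }\bx\in\bX\text{ and }n\geq1.\label{eq:kappa}
\end{equation}
Indeed, both sides define norms on $\bX/D$, and $\bar{E}$ has finitely many subsets. (An empty maximum is zero.)

\begin{lem}\label{lem:basic}
(Basic properties; cf.\ \cite[Section 2]{Pan18c})
\begin{enumerate}
\item A step that changes $\bx$ to $\bx^{+}$ decreases $h$ by at least $\frac{1}{2}\|\bx^{+}-\bx\|^{2}$.
\item Problem \eqref{eq:primal} has a minimizer $\bx^{*}$, and for every state and every $\by\in D$,
\begin{equation}
P(\by)-P^{*}+h=\tfrac{1}{2}\|\bx-\by\|^{2}+\sum_{i\in V}(f_{i}-\ell_{i})(y_{i}).\label{eq:gap}
\end{equation}
In particular, $\frac{1}{2}\|\bx-\bx^{*}\|^{2}\leq h$.
\item For $i\in V_{4}$, let $L_{i}<\infty$ bound $\|z_{i}^{1}\|$ and the norms of all subgradients of $f_{i}$ at points within distance $\sqrt{2h_{1}}$ of $x_{i}^{*}$. Then $\|s_{i}\|\leq L_{i}$ and $\|z_{i}\|\leq L_{i}$ throughout the algorithm.
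\end{enumerate}
\end{lem}

\begin{proof}
(1) In a cutting step, $x_{i}^{+}=x_{i}-\gamma_{i}(s_{i}-z_{i})$, and $c_{i}+\frac{1}{2}\|x_{i}\|^{2}$ decreases by $\gamma_{i}\Delta_{i}-\frac{1}{2}\gamma_{i}^{2}\|s_{i}-z_{i}\|^{2}$. The claim follows from $\Delta_{i}\geq\gamma_{i}\|s_{i}-z_{i}\|^{2}$. The optimality conditions of an exact step are
\begin{equation}
z_{i}^{+}\in\partial f_{i}(x_{i}^{+})\text{ for }i\in(S\cap V)\setminus V_{4},\qquad\bx^{+}\in H_{\alpha}\text{ for }\alpha\in S\cap\bar{E}.\label{eq:opt}
\end{equation}
Hence $c_{i}-c_{i}^{+}\geq\langle x_{i}^{+},z_{i}-z_{i}^{+}\rangle$ for all $i$, and $\langle\bx^{+},\bv-\bv^{+}\rangle=0$. So $h$ decreases by at least $\langle\bx^{+},\bx^{+}-\bx\rangle+\frac{1}{2}\|\bx\|^{2}-\frac{1}{2}\|\bx^{+}\|^{2}=\frac{1}{2}\|\bx^{+}-\bx\|^{2}$.

(2) Since $\bar{\bx}=\bx+\bz+\bv$ and $\langle\bv,\by\rangle=0$, the right hand side of \eqref{eq:gap} equals $P(\by)+h+\Phi^{*}-\frac{1}{2}\|\bar{\bx}\|^{2}$. Consider the state given by $(\bz^{*},\bv^{*})\in U^{*}$ and $c_{i}=f_{i}^{*}(z_{i}^{*})$, for which $h=0$. By optimality, $\bx^{*}:=\bar{\bx}-\bz^{*}-\bv^{*}$ lies in $D$ and $z_{i}^{*}\in\partial f_{i}(x_{i}^{*})$. So the right hand side of \eqref{eq:gap} is nonnegative and vanishes only at $\by=\bx^{*}$. Therefore $\bx^{*}$ solves \eqref{eq:primal} and $P^{*}=\frac{1}{2}\|\bar{\bx}\|^{2}-\Phi^{*}$, which proves \eqref{eq:gap} for every state.

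(3) By (1) and (2), we always have $\|\bx-\bx^{*}\|\leq\sqrt{2h_{1}}$. Each $z_{i}$ is a convex combination of $z_{i}^{1}$ and earlier subgradients $s_{i}$.
\end{proof}

Put $L:=(\sum_{i\in V_{4}}L_{i}^{2})^{1/2}$ and $\tau_{n}:=\sqrt{h_{n}-h_{n+1}}$. Lemma \ref{lem:basic}(1) and the Cauchy--Schwarz inequality give
\begin{equation}
m_{n}:=\sum_{w=1}^{\bar{w}}\|\bx^{n,w}-\bx^{n,w-1}\|\leq\sqrt{2\bar{w}}\,\tau_{n}.\label{eq:move}
\end{equation}

\section{\texorpdfstring{$O(1/n)$}{O(1/n)} convergence when the dual iterates are bounded}\label{sec:bounded}

The analysis in \cite[Section 5]{Pan18c} compares a cutting step with an exact proximal step, which introduces an error of order $\sqrt{\Delta_{i}}$. We work at the point where the subgradient was taken, and the error there is at most $\Delta_{i}$.

\subsection{The \texorpdfstring{$O(1/n)$}{O(1/n)} rate}

\begin{lem}\label{lem:cycle}
For every $n\geq1$ there is a point $\by^{n}\in\bX$ such that $z_{i}^{n+1}\in\partial f_{i}(y_{i}^{n})$ for all $i\in V\setminus V_{4}$, and
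\begin{equation}
\|\by^{n}-\bx^{n+1}\|\leq m_{n},\quad d(\bx^{n+1},D)\leq\kappa m_{n},\quad\sum_{i\in V}(f_{i}-\ell_{i}^{n+1})(y_{i}^{n})\leq2Lm_{n}.\label{eq:cycle}
\end{equation}
\end{lem}

\begin{proof}
Let $m_{n,i}:=\sum_{w}\|x_{i}^{n,w}-x_{i}^{n,w-1}\|$. Minkowski's inequality gives $\sum_{i}m_{n,i}^{2}\leq m_{n}^{2}$.

For $i\in V\setminus V_{4}$, let $y_{i}^{n}$ be the value of $x_{i}$ just after the last step of cycle $n$ that involves $i$. By \eqref{eq:opt}, $z_{i}^{n+1}\in\partial f_{i}(y_{i}^{n})$, and so $(f_{i}-\ell_{i}^{n+1})(y_{i}^{n})=0$.

For $i\in V_{4}$, let $y_{i}^{n}$ be the value of $x_{i}$ just before the last cutting step of cycle $n$ that involves $i$. In the notation of that step, $(f_{i}-\ell_{i}^{n+1})(y_{i}^{n})=(1-\gamma_{i})\Delta_{i}$. This is zero if $\gamma_{i}=1$. Otherwise it is at most
\[
\Delta_{i}=\gamma_{i}\|s_{i}-z_{i}\|^{2}=\|s_{i}-z_{i}\|\,\|x_{i}^{+}-x_{i}\|\leq2L_{i}m_{n,i}.
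\]
Summing over $i$ gives the third inequality in \eqref{eq:cycle}. The first follows from $\|y_{i}^{n}-x_{i}^{n+1}\|\leq m_{n,i}$. For each $\alpha\in\bar{E}_{n}$, some $\bx^{n,w}$ lies in $H_{\alpha}$ by \eqref{eq:opt}, so $d(\bx^{n+1},H_{\alpha})\leq m_{n}$. The second inequality now follows from \eqref{eq:kappa}.
\end{proof}

\begin{lem}\label{lem:key}
For every $n\geq1$ and $\bu\in\bU$,
\begin{equation}
\Phi(\bu)-\Phi^{*}\geq h_{n+1}-\sqrt{2\bar{w}}\,\tau_{n}\big[2L+(1+\kappa)\|\bu-\bu^{n+1}\|\big].\label{eq:key}
\end{equation}
\end{lem}

\begin{proof}
Write $\bu=(\bz,\bv)$. The Fenchel--Young inequality at $y_{i}^{n}$ and the convexity of the quadratic give
\begin{align*}
f_{i}^{*}(z_{i}) & \geq c_{i}^{n+1}+\langle y_{i}^{n},z_{i}-z_{i}^{n+1}\rangle-(f_{i}-\ell_{i}^{n+1})(y_{i}^{n}),\\
\tfrac{1}{2}\|\bar{\bx}-\bz-\bv\|^{2} & \geq\tfrac{1}{2}\|\bx^{n+1}\|^{2}-\langle\bx^{n+1},\bz-\bz^{n+1}+\bv-\bv^{n+1}\rangle.
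\end{align*}
Adding these and using \eqref{eq:cycle}, we get
\[
\Phi(\bu)-\Phi^{*}\geq h_{n+1}+\langle\by^{n}-\bx^{n+1},\bz-\bz^{n+1}\rangle-\langle\bx^{n+1},\bv-\bv^{n+1}\rangle-2Lm_{n}.
\]
Since $\bv-\bv^{n+1}\in D^{\perp}$, the second inner product is at most $d(\bx^{n+1},D)\|\bv-\bv^{n+1}\|$. Now apply \eqref{eq:cycle} and \eqref{eq:move}.
\end{proof}

\begin{thm}\label{thm:bounded}
($O(1/n)$ convergence) Let $R_{n}:=\max_{k\leq n}d(\bu^{k},U^{*})$. For all $n\geq1$,
\begin{equation}
\tfrac{1}{2}\|\bx^{n}-\bx^{*}\|^{2}\leq h_{n}\leq\frac{h_{1}+2\bar{w}\,[2L+(1+\kappa)R_{n}]^{2}}{n}.\label{eq:rate}
\end{equation}
In particular, $h_{n}=O(1/n)$ if the dual iterates are bounded.
\end{thm}

\begin{proof}
The first inequality is Lemma \ref{lem:basic}(2). For the second, assume $h_{n}>0$ and let $\Gamma:=2\bar{w}[2L+(1+\kappa)R_{n}]^{2}$. For $k<n$, apply \eqref{eq:key} in cycle $k$ with $\bu=\Pi_{U^{*}}(\bu^{k+1})$. This gives $h_{k+1}^{2}\leq\Gamma(h_{k}-h_{k+1})$, that is, $h_{k}\geq h_{k+1}(\Gamma+h_{k+1})/\Gamma$. Hence
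\[
\frac{1}{h_{k+1}}-\frac{1}{h_{k}}\geq\frac{1}{\Gamma+h_{k+1}}\geq\frac{1}{\Gamma+h_{1}}.
\]
Summing over $k<n$ yields $1/h_{n}\geq n/(\Gamma+h_{1})$.
\end{proof}

The next condition can be checked from the data. By a separation argument, it is implied by the constraint qualification in \cite[Theorem 4.2]{Pan18c}.

\begin{cor}\label{cor:ri}
Suppose some $\tilde{\bx}\in D$ satisfies $\tilde{x}_{i}\in\ri(\dom f_{i})$ for all $i\in V$. Then $U^{*}\neq\emptyset$ holds automatically, and $h_{n}=O(1/n)$.
\end{cor}

\begin{proof}
Let $Y_{i}$ be the subspace parallel to the affine hull of $\dom f_{i}$, and let $Y:=\prod_{i}Y_{i}$. There are $r>0$ and $M$ such that $f_{i}(\tilde{x}_{i}+y)\leq M$ for all $i$ and all $y\in Y_{i}$ with $\|y\|\leq r$. Hence $f_{i}^{*}(z_{i})\geq\langle z_{i},\tilde{x}_{i}\rangle+r\|\Pi_{Y_{i}}z_{i}\|-M$, and
\[
\Phi(\bz,\bv)\geq r\|\Pi_{Y}\bz\|+\langle\bz+\bv,\tilde{\bx}\rangle+\tfrac{1}{2}\|\bar{\bx}-\bz-\bv\|^{2}-|V|M.
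\]
So the linear map $A(\bz,\bv):=(\Pi_{Y}\bz,\bz+\bv)$ is bounded on each level set of $\Phi$. Translation by $(\bz',\bv')\in\ker A$ changes $\Phi$ by $\langle\bz',\tilde{\bx}\rangle=-\langle\bv',\tilde{\bx}\rangle=0$. Each level set is therefore the sum of a compact set and $\ker A$. It follows that $U^{*}\neq\emptyset$ and $\sup_{n}R_{n}<\infty$.
\end{proof}

\subsection{Constraints given by level sets}

In this subsection only, we allow the further class of nodes $V_{5}\subset V\setminus V_{4}$ introduced in \cite{Pan18d}. For $i\in V_{5}$, we have $f_{i}=\delta_{C_{i}}$ with $C_{i}=\{g_{i}\leq0\}$, where $g_{i}$ is finite and convex and $g_{i}(\hat{y}_{i})<0$ for some $\hat{y}_{i}$.

Such a node stores a set $K_{i}\supset C_{i}$, which is a halfspace or all of $X_{i}$. It uses $\sigma_{K_{i}}$ in place of $f_{i}^{*}$, both in exact steps and in the definition of $c_{i}$. The steps with $S\subset V_{4}\cup V_{5}$ are now the cutting steps, and every $i\in V_{5}$ takes part in one in each cycle. In such a step, node $i$ takes $s_{i}\in\partial g_{i}(x_{i})$ and sets
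\begin{gather*}
\tilde{K}_{i}:=\{y\in K_{i}:g_{i}(x_{i})+\langle s_{i},y-x_{i}\rangle\leq0\},\qquad x_{i}^{+}:=\Pi_{\tilde{K}_{i}}(x_{i}+z_{i}),\\
z_{i}^{+}:=x_{i}+z_{i}-x_{i}^{+},\qquad K_{i}^{+}:=\{y:\langle z_{i}^{+},y-x_{i}^{+}\rangle\leq0\}.
\end{gather*}

\begin{thm}
(Level set constraints) In this setting, $h_{n}=O(1/n)$ if the dual iterates are bounded.
\end{thm}

\begin{proof}
The new step is an exact step for $\delta_{\tilde{K}_{i}}$. Moreover, $\sigma_{\tilde{K}_{i}}(z_{i})\leq c_{i}$ and $\sigma_{\tilde{K}_{i}}(z_{i}^{+})=c_{i}^{+}$. So Lemma \ref{lem:basic} remains true, and the vectors $x_{i}$ and $s_{i}$ are bounded.

Let $i\in V_{5}$, consider its last cutting step in cycle $n$, and put $y_{i}^{n}:=\Pi_{C_{i}}(x_{i})$. Suppose $g_{i}(x_{i})>0$. Convexity of $g_{i}$ on the segment $[x_{i},\hat{y}_{i}]$ and the inclusion $x_{i}^{+}\in\tilde{K}_{i}$ give
\[
d(x_{i},C_{i})\leq\frac{\|x_{i}-\hat{y}_{i}\|}{|g_{i}(\hat{y}_{i})|}\,g_{i}(x_{i})\qquad\text{and}\qquad g_{i}(x_{i})\leq\|s_{i}\|\,\|x_{i}^{+}-x_{i}\|.
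\]
If $g_{i}(x_{i})\leq0$, then $y_{i}^{n}=x_{i}$. In both cases, $\|y_{i}^{n}-x_{i}^{n,w}\|=O(m_{n})$ for every $w$.

If $w$ is the last step of the cycle that involves $i$, then $c_{i}^{n+1}=\langle z_{i}^{n+1},x_{i}^{n,w}\rangle$. Hence $(f_{i}-\ell_{i}^{n+1})(y_{i}^{n})=\langle z_{i}^{n+1},x_{i}^{n,w}-y_{i}^{n}\rangle=O(m_{n})$. So \eqref{eq:cycle} holds with larger constants, and the proofs of Lemma \ref{lem:key} and Theorem \ref{thm:bounded} apply.
\end{proof}

\section{\texorpdfstring{$o(\log^{2}n/n)$}{o(log\textasciicircum 2 n/n)} convergence when the dual iterates may be unbounded}\label{sec:unbounded}

An exact step may have an unbounded set of minimizers, in which case no bound on the dual iterates is possible. In this section we exclude this by a condition on the schedule alone.

\begin{assumption}\label{assu:blocks}
Every set $S$ used in an exact step satisfies $Z_{S}\cap N_{S}=\{0\}$.
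\end{assumption}

This holds whenever $S\subset V$ or $S\subset\bar{E}$. In Example \ref{exa:graph}, it says that no two proximable nodes of $S$ are joined by a path of edges in $S$. Under Assumption \ref{assu:blocks}, the map $(\bz,\bv)\mapsto\bz+\bv$ is injective on $Z_{S}\times N_{S}$. Since there are finitely many sets $S$, every step moves $\bu$ by at most a constant times the distance that it moves $\bx$. By \eqref{eq:move} and \eqref{eq:key}, there is then a constant $a\geq1$ such that for all $n\geq1$ and $\bu\in\bU$,
\begin{subequations}
\begin{align}
\|\bu^{n+1}-\bu^{n}\| & \leq a\tau_{n},\label{eq:abs-a}\\
\Phi(\bu)-\Phi^{*} & \geq h_{n+1}-a\tau_{n}(1+\|\bu-\bu^{n+1}\|).\label{eq:abs-b}
\end{align}
\end{subequations}
On its own, $\sum_{n}\tau_{n}^{2}<\infty$ limits the growth of $\bu^{n}$ only to $o(\sqrt{n})$, which gives no rate in \eqref{eq:rate}. We need a geometric argument.

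\subsection{Two geometric lemmas}

The first lemma concerns a sequence of points, each of which is separated from all later ones by a hyperplane. Its proof adapts two devices from the theory of self-contracted curves \cite{MP91,DDDL15}: telescoping along a finite net of directions, as in \cite{DDD19}, and induction on a dimension, as in \cite{ST17}. Our sequences need not be self-contracted, and we use no result from these papers.

\begin{lem}\label{lem:geom}
For every Euclidean space $Y$ and $\epsilon\in(0,1]$, there is an $M\geq1$ with the following property. Let $p_{1},\dots,p_{N}\in Y$, and let $\psi_{1},\dots,\psi_{N}$ be affine functions on $Y$ whose gradients are unit vectors. Suppose $\psi_{j}(p_{j})\geq0$ for all $j$, and $\psi_{j}(p_{k})\leq0$ for all $k>j$. Then
\[
\sum_{j=1}^{N}\psi_{j}(p_{j})\leq\epsilon\sum_{j=1}^{N-1}\|p_{j+1}-p_{j}\|+M\max_{j,k}\psi_{j}(p_{k}).
\]
\end{lem}

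\begin{proof}
Let $e_{j}:=\nabla\psi_{j}$. For an interval $I$ of indices, put
\[
\Sigma(I):=\sum_{j\in I}\psi_{j}(p_{j}),\quad\len(I):=\sum_{j,\,j+1\in I}\|p_{j+1}-p_{j}\|,\quad G(I):=\max_{j,k\in I}\psi_{j}(p_{k}).
\]
All three are nonnegative, and we set them to zero if $I$ is empty. Call $I$ \emph{$(r,\rho)$-flat} if some $r$-dimensional subspace is within distance $\rho$ of every $e_{j}$ with $j\in I$. The lemma is the case $r=\dim Y$ of the following claim.

\textbf{Claim:} For every $r\leq\dim Y$ and $\epsilon\in(0,1]$, there are $\rho>0$ and $M\geq1$, depending only on $r$ and $\epsilon$, such that $\Sigma(I)\leq\epsilon\len(I)+MG(I)$ for all $(r,\rho)$-flat intervals $I$.

We use induction on $r$. For $r=0$, take $\rho=1/2$, so that only the empty interval is flat. Let $r\geq1$, and let $\rho_{0}$ and $M_{0}$ be the constants for $r-1$ and $\epsilon/3$. Set
\[
\theta:=\frac{\epsilon}{3(M_{0}+1)},\qquad\eta:=\frac{\theta}{4r}\Big(\frac{\rho_{0}}{2}\Big)^{r}r^{-(r-1)/2},\qquad\rho:=\min\Big\{\frac{\rho_{0}}{2},\frac{\theta}{8Q}\Big\},
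\]
where $Q$ is the size of a finite $\eta$-net of the ball of radius $2$ in $\R^{r}$. Let $I$ be $(r,\rho)$-flat with subspace $W$, and fix such a net in $W$.

\textbf{Step 1: Splitting $I$ into blocks.} Scan $I$ from left to right, and end the current block at the first index that makes it fail to be $(r-1,\rho_{0})$-flat. This splits $I$ into blocks $B$ and a final $(r-1,\rho_{0})$-flat remainder, which may be empty. The induction hypothesis applies to the remainder, and to each block without its last index. That index contributes at most $G(B)$. Therefore
\begin{equation}
\Sigma(I)\leq\frac{\epsilon}{3}\len(I)+M_{0}G(I)+(M_{0}+1)\sum_{B}G(B).\label{eq:blocks}
\end{equation}
Call a block \emph{deep} if $G(B)>\theta\len(B)$. The other blocks contribute at most $\theta\len(I)$ to $\sum_{B}G(B)$.

\textbf{Step 2: An affine function for each deep block.} Let $B$ be deep. Choose $j_{0}\in B$ and $q_{B}\in\{p_{k}:k\in B\}$ with $\psi_{j_{0}}(q_{B})=G(B)$. For every $j\in B$,
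\begin{equation}
\psi_{j}(q_{B})\geq\psi_{j}(p_{j})-\|q_{B}-p_{j}\|\geq-\len(B)\geq-G(B)/\theta.\label{eq:deep}
\end{equation}
Recall that $B$ is not $(r-1,\rho_{0})$-flat and that $d(e_{j},W)\leq\rho_{0}/2$. So we can successively choose $j_{1},\dots,j_{r}\in B$ such that each $b_{l}:=\Pi_{W}e_{j_{l}}$ is at distance at least $\rho_{0}/2$ from the span of $b_{1},\dots,b_{l-1}$. The linear map $t\mapsto\sum_{l}t_{l}b_{l}$ from $\R^{r}$ to $W$ has norm at most $\sqrt{r}$, and its determinant has absolute value at least $(\rho_{0}/2)^{r}$. Its least singular value is thus at least $(\rho_{0}/2)^{r}r^{-(r-1)/2}$. Hence the set
\[
\Big\{\Pi_{W}e_{j_{0}}+\sum_{l=1}^{r}t_{l}b_{l}\ :\ 0\leq t_{l}\leq\frac{\theta}{2r}\Big\}
\]
contains a closed ball of $W$ of radius $\eta$. It also lies in the ball of radius $2$, so it contains a point $\xi_{B}$ of the net. With the corresponding $t_{l}$, define $A_{B}:=\psi_{j_{0}}+\sum_{l}t_{l}\psi_{j_{l}}$. The coefficients are nonnegative and sum to at most $2$. Together with \eqref{eq:deep}, this gives
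\begin{equation}
\begin{gathered}\|\nabla A_{B}-\xi_{B}\|\leq2\rho,\qquad A_{B}(q_{B})\geq\tfrac{1}{2}G(B),\\
A_{B}(p_{k})\leq2G(I)\text{ for }k\in I,\qquad A_{B}(p_{k})\leq0\text{ for }k>\max B.
\end{gathered}
\label{eq:A-B}
\end{equation}

\textbf{Step 3: Telescoping.} Fix a point $\xi$ of the net. List the deep blocks with $\xi_{B}=\xi$ from left to right as $B_{1},\dots,B_{m}$, and put $B_{m+1}:=B_{1}$. By \eqref{eq:A-B},
\[
\tfrac{1}{2}G(B_{s})\leq A_{B_{s}}(q_{B_{s+1}})+\langle\xi,q_{B_{s}}-q_{B_{s+1}}\rangle+2\rho\|q_{B_{s}}-q_{B_{s+1}}\|.
\]
Sum over $s=1,\dots,m$. The first term on the right is nonpositive for $s<m$, and is at most $2G(I)$ for $s=m$. The inner products cancel, and the norms add up to at most $2\len(I)$. So $\sum_{s}G(B_{s})\leq4G(I)+8\rho\len(I)$.

Summing over the net and adding the blocks that are not deep, we obtain $\sum_{B}G(B)\leq4QG(I)+2\theta\len(I)$. By \eqref{eq:blocks}, the claim holds with $M=M_{0}+4Q(M_{0}+1)$.
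\end{proof}

The second lemma reflects the standard fact that all nonempty level sets of a closed convex function have the same recession cone.

\begin{lem}\label{lem:recession}
For every $\epsilon>0$ there is a constant $C_{\epsilon}$ such that $d(\bu,U^{*})\leq\epsilon\|\bu-\bu^{1}\|+C_{\epsilon}$ whenever $\Phi(\bu)-\Phi^{*}\leq h_{1}$.
\end{lem}

\begin{proof}
Otherwise, this level set contains points $\bu_{k}$ with $d(\bu_{k},U^{*})>\epsilon\|\bu_{k}-\bu^{1}\|+k$. Fix $\bu^{*}\in U^{*}$. Then $r_{k}:=\|\bu_{k}-\bu^{*}\|\to\infty$, and we may assume that $\mathbf{e}_{k}:=(\bu_{k}-\bu^{*})/r_{k}$ converges to some $\mathbf{e}$. For $s\geq0$ and large $k$, convexity gives $\Phi(\bu^{*}+s\mathbf{e}_{k})\leq\Phi^{*}+sh_{1}/r_{k}$. Since $\Phi$ is closed, $\bu^{*}+s\mathbf{e}\in U^{*}$ for all $s\geq0$. Hence $d(\bu_{k},U^{*})\leq r_{k}\|\mathbf{e}_{k}-\mathbf{e}\|=o(r_{k})$, which is a contradiction.
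\end{proof}

\subsection{The main theorem}

\begin{thm}\label{thm:main}
($o(\log^{2}n/n)$ convergence) Suppose Assumptions \ref{assu:main} and \ref{assu:blocks} hold. Then the iterates of Algorithm \ref{alg:main} satisfy
\[
\sum_{k<n}\|\bu^{k+1}-\bu^{k}\|=O(\log n),\qquad R_{n}=o(\log n),\qquad h_{n}=o\Big(\frac{\log^{2}n}{n}\Big).
\]
\end{thm}

\begin{proof}
We may assume $h_{1}>0$. Let $T_{N}:=\sum_{n<N}\tau_{n}$.

\textbf{Claim:} There is a constant $C$ such that $T_{N}\leq C[1+\log(h_{1}/h_{N})]$ whenever $h_{N}>0$.

Fix such an $N$. Put $J:=\lfloor\log_{2}(h_{1}/h_{N})\rfloor$, $t_{j}:=2^{-j}h_{1}$, and
\[
K_{j}:=\{\bu\in\bU:\Phi(\bu)-\Phi^{*}\leq t_{j}\},\qquad I_{j}:=\{n<N:t_{j+1}<h_{n+1}\leq t_{j}\}.
\]
The sets $I_{0},\dots,I_{J}$ are consecutive intervals that partition $\{1,\dots,N-1\}$. In what follows we consider only the nonempty ones. Let $n_{j}$ minimize $\tau_{n}$ over $n\in I_{j}$, and define
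\[
p_{j}:=\bu^{n_{j}+1}\in K_{j},\qquad p_{j}':=\Pi_{K_{j+2}}(p_{j}),\qquad d_{j}:=\|p_{j}-p_{j}'\|.
\]
Inequality \eqref{eq:abs-b} with $n=n_{j}$ and $\bu=p_{j}'$ gives $a\tau_{n_{j}}(1+d_{j})\geq t_{j+1}-t_{j+2}=t_{j}/4$. The first index $n$ of $I_{j}$ satisfies $\tau_{n}\leq\sqrt{h_{1}}$. Over the other indices, the sum of $\tau_{n}^{2}$ telescopes to at most $t_{j}$. Since $\tau_{n}\leq\tau_{n}^{2}/\tau_{n_{j}}$ on $I_{j}$, we get
\begin{equation}
\sum_{n\in I_{j}}\tau_{n}\leq\sqrt{h_{1}}+\frac{t_{j}}{\tau_{n_{j}}}\leq\sqrt{h_{1}}+4a(1+d_{j}).\label{eq:halving}
\end{equation}

For each $j$ with $d_{j}>0$, let $\psi_{j}(\bu):=\langle p_{j}-p_{j}',\bu-p_{j}'\rangle/d_{j}$. This affine function has a unit gradient, satisfies $\psi_{j}(p_{j})=d_{j}$, and is nonpositive on $K_{j+2}$. The set $K_{j+2}$ contains $U^{*}$ and every $p_{k}$ with $k\geq j+2$. In particular, $\psi_{j}(p_{k})\leq d(p_{k},U^{*})\leq R_{N}$ for all $k$.

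We can therefore apply Lemma \ref{lem:geom}, with $Y=\bU$ and $\epsilon=1/(32a^{2})$, once to the even and once to the odd indices $j$ with $d_{j}>0$. By \eqref{eq:abs-a}, each of the two polygonal paths has length at most $aT_{N}$. So $\sum_{j}d_{j}\leq2(\epsilon aT_{N}+MR_{N})$, and summing \eqref{eq:halving} over $j$ gives
\[
T_{N}\leq(J+1)(\sqrt{h_{1}}+4a)+\tfrac{1}{4}T_{N}+8aMR_{N}.
\]
By Lemma \ref{lem:recession} and \eqref{eq:abs-a}, for every $\epsilon'>0$ we have
\begin{equation}
R_{n}\leq\epsilon'aT_{n}+C_{\epsilon'}\quad\text{for all }n\geq1.\label{eq:R-T}
\end{equation}
With $\epsilon'=1/(32a^{2}M)$, we obtain $\frac{1}{2}T_{N}\leq(J+1)(\sqrt{h_{1}}+4a)+8aMC_{\epsilon'}$. As $M$ does not depend on $N$, the claim follows. \hfill$\triangle$

Now let $n\geq2$, and let $N\leq n$ be the largest index with $h_{N}\geq h_{1}/n$. The claim gives $T_{N}\leq C(1+\log n)$. If $N<n$, then $\tau_{N}\leq\sqrt{h_{1}}$, and the Cauchy--Schwarz inequality gives $\sum_{N<k<n}\tau_{k}\leq\sqrt{nh_{N+1}}\leq\sqrt{h_{1}}$. Hence $T_{n}=O(\log n)$, and \eqref{eq:abs-a} yields the first assertion. The second follows from \eqref{eq:R-T}, because $\epsilon'$ is arbitrary. The third then follows from \eqref{eq:rate}.
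\end{proof}

\section{Matching lower bounds on three nodes}\label{sec:lower}

Conditional gradient steps are well known to zigzag \cite{CC68}. In the example below, node $1$ zigzags with an amplitude of order $1/n$. Node $2$ receives only the steps in one direction, so its multiplier drifts like $\log n$. We can then choose the constraint set of node $2$ so that this drift leads away from $U^{*}$.

\begin{example}\label{exa:lower}
Let $C\subset\R^{2}$ be a compact convex set containing $0$. In Example \ref{exa:graph}, take the path on $V=\{1,2,3\}$, with $V_{4}=\{1\}$, $X_{i}=\R^{2}\times\R$ and $\bar{\bx}=0$. Let $e:=(1,0)\in\R^{2}$ and $q:=(e,1)$, and define
\[
f_{1}(x):=|\langle q,x\rangle|,\qquad f_{2}:=\delta_{(C/3)\times\R},\qquad f_{3}:=\delta_{\{0\}\times\R}.
\]
All three conjugates are nonnegative and vanish at $0$. So $\Phi^{*}=0$ and $0\in U^{*}$. Every state has the form
\[
z_{1}=\zeta q,\quad c_{1}=c,\quad z_{2}=(\lambda,0),\quad c_{2}=\tfrac{1}{3}\sigma_{C}(\lambda),\quad z_{3}=(\mu,0),\quad c_{3}=0.
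\]
Call a state \emph{balanced} if $\mu=-\lambda-\zeta e$ and $x_{1}=x_{2}=x_{3}=(0,0,-\zeta/3)$. We start from the balanced state with $c=0.05$, $\zeta=0.01$ and $\lambda=0$. Every cycle uses the five sets
\[
\{1\},\qquad\bar{E}\cup\{2\},\qquad\bar{E}\cup\{1,3\},\qquad\{1\},\qquad\bar{E}\cup\{1,3\}.
\]
Assumptions \ref{assu:main} and \ref{assu:blocks} hold. Node $1$ has no effect in the third and fifth sets. We include it so that \cite[Assumption 2.7]{Pan18c} holds as well.
\end{example}

\begin{lem}\label{lem:dynamics}
In Example \ref{exa:lower}, let $\lambda_{n}$ be the value of $\lambda$ at the start of cycle $n$. Then $h_{n}\geq1/(20n)$ and $\Phi(\bu^{n})\geq\frac{1}{3}\sigma_{C}(\lambda_{n})$. Moreover, there are numbers $\beta_{n}$, which do not depend on $C$, such that
\begin{equation}
\lambda_{n+1}=\prox_{\sigma_{C}}(\lambda_{n}+\beta_{n}e)\qquad\text{and}\qquad\frac{1}{50n}\leq\beta_{n}\leq\min\Big\{1,\frac{2}{n}\Big\}.\label{eq:dynamics}
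\end{equation}
\end{lem}

\begin{proof}
Each exact step minimizes over all $\bv\in D^{\perp}$. This makes every $x_{i}$ equal to $-\frac{1}{3}(z_{1}+z_{2}+z_{3})$, so that $\frac{1}{2}\|\bx\|^{2}=\frac{1}{6}\|z_{1}+z_{2}+z_{3}\|^{2}$. It follows that the second step of a cycle replaces $\lambda$ by $\prox_{\sigma_{C}}(-\mu-\zeta e)$. The third and fifth steps produce balanced states without changing $\zeta$, $c$ or $\lambda$.

Each cutting step thus starts from a balanced state. Put $t:=|\zeta|$, and suppose that
\begin{equation}
0<c\leq0.05\qquad\text{and}\qquad0.1c\leq t\leq0.45c,\label{eq:invariant}
\end{equation}
which is true initially. Then $f_{1}$ is differentiable at $x_{1}$, with gradient $s_{1}=-\sgn(\zeta)q$. We have $\Delta_{1}=c+t(1+t)/3$ and $\|s_{1}-z_{1}\|^{2}=2(1+t)^{2}$. Since $t\leq0.0225$,
\[
\gamma_{1}=\frac{c}{2(1+t)^{2}}+\frac{t}{6(1+t)}\in[0.4c,0.6c].
\]
The new values are $c^{+}=(1-\gamma_{1})c\in[0.97c,c]$ and $\zeta^{+}=-\sgn(\zeta)t^{+}$, where
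\[
t^{+}=\gamma_{1}(1+t)-t=\frac{c}{2(1+t)}-\frac{5t}{6}\in[0.105c,0.42c].
\]
So \eqref{eq:invariant} is preserved, and $\zeta$ changes sign at every cutting step. Also, $1/c^{+}-1/c=\gamma_{1}/((1-\gamma_{1})c)\in[0.4,0.62]$. There are two cutting steps in a cycle, so $\zeta>0$ and $1/(20n)\leq c\leq2/n$ at the start of cycle $n$. The two lower bounds in the lemma now follow from \eqref{eq:state} and \eqref{eq:dual}.

Let $\beta_{n}:=\zeta-\zeta^{+}=\gamma_{1}(1+t)\in[0.4c,c]$, evaluated at the first step of cycle $n$. After that step, $-\mu-\zeta^{+}e=\lambda_{n}+\beta_{n}e$. This proves \eqref{eq:dynamics}, because the recursion for $(\zeta,c)$ does not involve $C$.
\end{proof}

\begin{thm}\label{thm:lower}
(Sharpness) The following hold in Example \ref{exa:lower}.
\begin{enumerate}
\item If $C$ is the unit disk, then the dual iterates are bounded and $h_{n}\geq1/(20n)$ for all $n$.
\item If $C=\{0\}$, then $\|\bu^{n}\|\geq\frac{1}{50}\log n$ for all $n$.
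\item For every positive sequence $\epsilon_{n}\to0$, there is a set $C$ such that
\[
h_{n}\geq\Phi(\bu^{n})-\Phi^{*}\geq\epsilon_{n}\frac{\log^{2}n}{n}\quad\text{for infinitely many }n.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Let $B_{n}:=\sum_{k<n}\beta_{k}$. By \eqref{eq:dynamics}, $B_{n}\geq\frac{1}{50}\log n$ and $B_{n}/n\to0$.

(1) Since $\beta_{n}\leq1$, we have $\lambda_{n}=0$ for all $n$. So $\bz$ and $\bv=-\bx-\bz$ are bounded. On a path, the individual edge multipliers are linear functions of $\bv$, so they are bounded too. The bound on $h_{n}$ is in Lemma \ref{lem:dynamics}.

(2) Here $\lambda_{n}=B_{n}e$.

(3) For $k\geq0$, let
\[
\omega_{k}:=\frac{\pi}{k+2},\qquad a_{k}:=(\cos\omega_{k},\sin\omega_{k}),\qquad d_{k}:=e-(\cos\omega_{k})a_{k}.
\]
Then $\langle a_{j},d_{k}\rangle=\sin\omega_{k}\sin(\omega_{k}-\omega_{j})$. This is negative for $j<k$ and zero for $j=k$, while $\nu_{k}:=\langle a_{k+1},d_{k}\rangle$ is positive. Put $\theta_{0}:=1$. We shall choose $\theta_{k+1}\in(0,\theta_{k}/2]$ inductively, and take the sums of segments
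\[
C_{k}:=\sum_{j=1}^{k}[0,\theta_{j}a_{j}],\qquad C:=\sum_{j=1}^{\infty}[0,\theta_{j}a_{j}],
\]
with $C_{0}=\{0\}$. The set $C$ is compact and convex, and $\sigma_{C}(\lambda)=\sum_{j\geq1}\theta_{j}\max\{0,\langle a_{j},\lambda\rangle\}$. Let $\lambda_{n}^{(k)}$ be the solution of \eqref{eq:dynamics} for the set $C_{k}$, with $\lambda_{1}^{(k)}=0$.

\textbf{Claim:} For fixed $k$, the sequence $\{\lambda_{n}^{(k)}-B_{n}d_{k}\}_{n}$ is bounded.

For large $n$, the vector $\beta_{n}(\cos\omega_{k})a_{k}$ lies in $C_{k}$. It is orthogonal to $d_{k}$, and $\sigma_{C_{k}}(d_{k})=0$. So it is a subgradient of $\sigma_{C_{k}}$ at $B_{n+1}d_{k}$. Since $B_{n}d_{k}+\beta_{n}e=B_{n+1}d_{k}+\beta_{n}(\cos\omega_{k})a_{k}$, we get $\prox_{\sigma_{C_{k}}}(B_{n}d_{k}+\beta_{n}e)=B_{n+1}d_{k}$. Proximal maps are nonexpansive, so $\|\lambda_{n}^{(k)}-B_{n}d_{k}\|$ is eventually nonincreasing. \hfill$\triangle$

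Given $\theta_{0},\dots,\theta_{k}$, choose $n=n_{k}\geq k+2$ so large that
\begin{equation}
\|\lambda_{n}^{(k)}-B_{n}d_{k}\|\leq\frac{\nu_{k}B_{n}}{4},\qquad\frac{\nu_{k}B_{n}}{8n}\leq\frac{\theta_{k}}{2},\qquad\nu_{k}^{2}B_{n}^{2}\geq48\epsilon_{n}\log^{2}n,\label{eq:choice}
\end{equation}
and set $\theta_{k+1}:=\nu_{k}B_{n}/(8n)$. This defines $C$.

The function $\sigma_{C}-\sigma_{C_{k}}$ is convex and Lipschitz with constant $\sum_{j>k}\theta_{j}\leq2\theta_{k+1}$. By the optimality conditions, for each $y$ we have $\prox_{\sigma_{C}}(y)=\prox_{\sigma_{C_{k}}}(y-s)$ for some subgradient $s$ of this function. Nonexpansiveness and induction then give $\|\lambda_{n}-\lambda_{n}^{(k)}\|\leq2n\theta_{k+1}$ for all $n$. For $n=n_{k}$, this bound equals $\nu_{k}B_{n}/4$, and so $\langle a_{k+1},\lambda_{n}\rangle\geq\nu_{k}B_{n}/2$ by \eqref{eq:choice}. Hence
\[
\Phi(\bu^{n})\geq\frac{1}{3}\sigma_{C}(\lambda_{n})\geq\frac{1}{3}\theta_{k+1}\frac{\nu_{k}B_{n}}{2}=\frac{\nu_{k}^{2}B_{n}^{2}}{48n}\geq\epsilon_{n}\frac{\log^{2}n}{n}
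\]
for $n=n_{k}$ and every $k\geq0$.
\end{proof}

\section{Primal rates and Pang's numerical experiments}\label{sec:primal}

Two observations on nonsmooth problems are left unexplained in \cite[Section 6]{Pan18c}. When the functions are treated as subdifferentiable, $\|\bx^{n}-\bx^{*}\|^{2}$ appears to decay like $1/n^{2}$. When they are treated as proximable, the convergence appears to be linear. We relate both observations to the sharp minimum condition
\begin{equation}
P(\by)-P^{*}\geq\nu\|\by-\bx^{*}\|\quad\text{for some }\nu>0\text{ and all }\by\in D.\label{eq:sharp}
\end{equation}

\begin{thm}\label{thm:primal}
(Primal rates) Suppose that every $f_{i}$ is finite everywhere, and let $\hat{\bx}^{n}:=\Pi_{D}(\bx^{n})$.
\begin{enumerate}
\item We have $\frac{1}{n}\sum_{k=n+1}^{2n}[P(\hat{\bx}^{k})-P^{*}]=O(1/n)$.
\item If \eqref{eq:sharp} holds, then $\frac{1}{n}\sum_{k=n+1}^{2n}\|\bx^{k}-\bx^{*}\|^{2}=O(1/n^{2})$.
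\item If \eqref{eq:sharp} holds, $V_{4}=\emptyset$, and each $f_{i}$ is the maximum of finitely many convex functions $f_{i,j}$ with Lipschitz gradients, then $h_{n}$ converges to zero linearly.
\end{enumerate}
\end{thm}

\begin{proof}
By Corollary \ref{cor:ri}, $\sum_{k\geq n}\tau_{k}^{2}\leq h_{n}=O(1/n)$. Lemmas \ref{lem:basic} and \ref{lem:cycle} show that $\hat{\bx}^{n}$, $\by^{n}$ and $\bz^{n}$ are bounded. So the functions $f_{i}-\ell_{i}^{n+1}$ have a common Lipschitz constant on a ball containing all $\hat{x}_{i}^{n}$ and $y_{i}^{n}$. By \eqref{eq:cycle}, $\|\hat{\bx}^{n+1}-\by^{n}\|\leq(1+\kappa)m_{n}$. Apply \eqref{eq:gap} with $\by=\hat{\bx}^{n+1}$, and use \eqref{eq:cycle}, \eqref{eq:move} and $\tau_{n}\leq\sqrt{h_{1}}$. This gives
\begin{equation}
P(\hat{\bx}^{n+1})-P^{*}=O(\tau_{n}).\label{eq:primal-tau}
\end{equation}
Statement (1) follows by the Cauchy--Schwarz inequality.

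Under \eqref{eq:sharp}, the estimates \eqref{eq:primal-tau} and \eqref{eq:cycle} show that $\|\bx^{n+1}-\bx^{*}\|$ and $\|\by^{n}-\bx^{*}\|$ are $O(\tau_{n})$. This proves (2).

For (3), recall that $z_{i}^{n+1}\in\partial f_{i}(y_{i}^{n})$. So $\ell_{i}^{n+1}$ is a convex combination of the linearizations at $y_{i}^{n}$ of those $f_{i,j}$ that are active at $y_{i}^{n}$. Since $\by^{n}\to\bx^{*}$, these $f_{i,j}$ are also active at $x_{i}^{*}$ when $n$ is large. Their gradients are Lipschitz, so
\[
(f_{i}-\ell_{i}^{n+1})(x_{i}^{*})=O(\|y_{i}^{n}-x_{i}^{*}\|^{2})=O(\tau_{n}^{2}).
\]
By \eqref{eq:gap} with $\by=\bx^{*}$, there is a constant $C$ such that $h_{n+1}\leq C\tau_{n}^{2}=C(h_{n}-h_{n+1})$ for large $n$. Thus $h_{n+1}\leq\frac{C}{1+C}h_{n}$.
\end{proof}

\begin{rem}
(The test problems) The nonsmooth problems in \cite[Section 6]{Pan18c} have five nodes with $X_{i}=\R^{4}$. Each $f_{i}$ is the maximum of two convex quadratics with a common Hessian and with linear terms $b_{i,1}$ and $b_{i,2}$. By their construction, the subdifferential of the objective on $\R^{4}$ at the solution is $\sum_{i}[-\frac{1}{2},\frac{1}{2}](b_{i,1}-b_{i,2})$. So \eqref{eq:sharp} holds whenever the five vectors $b_{i,1}-b_{i,2}$ span $\R^{4}$, which is the generic case. The schedule used there satisfies Assumption \ref{assu:main}.
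\end{rem}

\section{Conclusion}

Theorems \ref{thm:bounded}, \ref{thm:main} and \ref{thm:lower} answer question \eqref{eq:question}. With bounded dual iterates, the worst case rate has order $1/n$. If only a dual optimizer is known to exist, then under Assumption \ref{assu:blocks} the rate is $o(\log^{2}n/n)$, and no better rate holds for all problems.

Some questions remain. We have no rate when the dual iterates move arbitrarily far from $U^{*}$ and Assumption \ref{assu:blocks} also fails. The constant in Lemma \ref{lem:geom} grows very quickly with the dimension, and we have not tried to optimize it. Finally, Theorem \ref{thm:primal}(2) bounds an average over cycles, and we have not proved that $\|\bx^{n}-\bx^{*}\|^{2}=O(1/n^{2})$ at every cycle.

\end{document}
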